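# Size-Independent Rank along Weighted Nuclear Norm Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rank that is needed to certify an approximate solution of weighted nuclear norm regularized matrix completion. If the observed entries have root mean square at most $\sigma$ in every row and column, then the worst-case rank for duality gap $\varepsilon\le\sigma t/4$ at norm bound $t$ is exactly $\lceil\sigma^2t^2/\varepsilon^2\rceil-1$. The worst case is taken over all matrix sizes and all observation patterns. The upper bound is attained at every local minimum of a factorized problem. It rests on a sharp spectral approximation theorem for partially observed matrices. As consequences, we obtain regularization paths whose rank and number of pieces are both independent of the input size, and a tight guarantee for all local minima of matrix factorization with frequency-weighted regularization. A fixed-rank variant of Hazan's algorithm attains the worst-case rank up to a constant factor.

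## 1 Introduction

We ask how large the rank of a certified approximate solution has to be along the regularization path of

$$\begin{array}{rl}\min\limits_{Z\in\mathbb R^{m\times n}}& f(Z):=\dfrac1{2N}\displaystyle\sum_{(i,j)\in\Omega}(Y_{ij}-Z_{ij})^2\\[2mm] \text{s.t.}&\|Z\|_{pq}:=\|PZQ\|_*\le t .\end{array}\tag{1}$$

Here $\Omega$ is an arbitrary set of $N$ observed positions, $P=\operatorname{diag}(\sqrt p)$ and $Q=\operatorname{diag}(\sqrt q)$. In the standard setting, $p_i$ and $q_j$ are the fractions of the observations that lie in row $i$ and column $j$.

**Motivation and Applications.** The weighted nuclear norm was proposed for collaborative filtering by [Salakhutdinov and Srebro, 2010]. Its scale does not change with the size of the data: the all-ones matrix always has norm one. [Giesen et al., 2012a] track the solution path of Problem (1) with duality gap at most $\varepsilon$. They show that $O(1/\varepsilon)$ intervals suffice, and that Hazan's algorithm finds each solution with $O(1/\varepsilon)$ rank-one updates. They conclude that the complexity is independent of the input size.

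For the weighted norm, however, the constants in both bounds grow with

$$\kappa:=\max_{(i,j)\in\Omega}\frac1{Np_iq_j}.$$

For an $n\times n$ matrix with $d$ observations in every row and column, $\kappa=n/d$. The effect on the rank is real. Let $\Omega$ be the diagonal, $Y_{ii}=1$ and $t=1$, so that the all-ones matrix is optimal. Hazan's algorithm, started at zero, may choose coordinate vectors in every step. Its iterates are then diagonal, and they need rank $n/2$ to reach error $1/4$.

So it is not clear whether any rank bound free of $m$, $n$ and $\Omega$ exists. The duality gap makes this delicate. It involves the spectral norm of the residual, so it is large as soon as a single cluster of rows and columns, however small, is fitted badly.

**Contributions.** Let $\sigma$ bound the root mean square of the observed entries in every row and column. We prove that the worst-case rank is exactly

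$$\left\lceil\frac{\sigma^2t^2}{\varepsilon^2}\right\rceil-1\qquad\text{for all }0<\varepsilon\le\sigma t/4$$

(Theorem 7). Thus a size-independent bound exists, and its order is $1/\varepsilon^2$. This exponent is necessary even for the error in the objective value.

The main step is Theorem 5. On every pattern, some matrix of rank at most $k$ leaves a residual of normalized spectral norm at most $\sigma/\sqrt{k+1}$. For fully observed matrices this is the sharp bound given by the truncated singular value decomposition. Missing entries therefore do not change the worst case.

We also give an algorithm that has Hazan's iteration bound and stores only $O(\sigma^2t^2/\varepsilon^2)$ columns (Theorem 9). We then bound the complexity of the entire path (Theorem 11) and the error of all local minima of a widely used factorization model (Theorem 12).

**Related Work.** The rank bound $O(\kappa t^2/\varepsilon)$ follows from [Hazan, 2008, Jaggi and Sulovský, 2010], and its order in $\varepsilon$ is optimal when the curvature is fixed [Jaggi, 2011]. Our bound is the smaller one for $\varepsilon\gg\sigma^2/\kappa$. In-face steps [Freund et al., 2017] and sketching [Yurtsever et al., 2017] reduce rank or storage, but do not give a certified solution of size-independent rank. Later path bounds, such as [Giesen et al., 2012b], concern the number of intervals.

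Random projection of bounded factors is a standard way to lower the rank. It controls the average error without any dependence on the size. Controlling all entries costs a factor $\log n$ [Udell and Townsend, 2019], which cannot be avoided [Alon, 2009]. Additive bounds for weighted low-rank approximation [Bhaskara et al., 2021] also concern the average error.

Factorized problems in the style of [Burer and Monteiro, 2003] have no spurious local minima under random sampling and incoherence [Ge et al., 2016], or under restricted isometry conditions [Ouyang et al., 2025]. We assume neither.

The closest work is [Montanari, 2016, Mei et al., 2017]. It shows that rank-$k$ local optima of a *linear* objective under *unit diagonal constraints* have error $O(1/k)$ relative to the range of the objective. We take from it the idea of averaging the second-order condition over directions in the factor space. The rank-one test directions appear in [Bach et al., 2008]. In our problem the objective is curved and the rows of the factors are unconstrained. We show that frequency weights bound these rows, and that the slack in this bound yields the exact constant. We know of no earlier size-independent rank bound for the duality gap, or for the spectral norm of the residual, on arbitrary patterns.

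**Notation.** Row $i$ has $d_i\ge1$ observations and column $j$ has $d'_j\ge1$. The *frequency weights* are $p_i=d_i/N$ and $q_j=d'_j/N$. Lower bounds use these weights unless stated otherwise. Upper bounds only assume

$$p_i\ge d_i/N,\qquad q_j\ge d'_j/N.\tag{2}$$

We write $\mathbb E$ for the average over $(i,j)\in\Omega$, and $\mathbb E_{i\cdot}$, $\mathbb E_{\cdot j}$ for the averages over the observed positions in row $i$ and in column $j$. Products inside an average are entrywise. Throughout, $\sigma>0$ satisfies

$$\mathbb E_{i\cdot}[Y^2]\le\sigma^2,\qquad \mathbb E_{\cdot j}[Y^2]\le\sigma^2\qquad\text{for all }i,j.$$

This holds in particular if $|Y_{ij}|\le\sigma$. Put $\langle A,B\rangle=\mathbb E[AB]$ and $\|A\|_\Omega^2=\langle A,A\rangle$. The matrix $A_\Omega$ equals $A$ on $\Omega$ and is zero elsewhere.

For factors $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$ with rows $u_i$ and $v_j$, let

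$$\tau(U,V)=\frac12\Big(\sum_ip_i|u_i|^2+\sum_jq_j|v_j|^2\Big),\qquad \Phi_\lambda(U,V)=f(UV^T)+\lambda\,\tau(U,V).$$

As usual, $\|Z\|_{pq}$ is the minimum of $\tau(U,V)$ over all factorizations $Z=UV^T$.

## 2 The Duality Gap

Call $(x,y)$ a *unit pair* if $\sum_ip_ix_i^2=\sum_jq_jy_j^2=1$. By (2), a unit pair has $\mathbb E[x_i^2]\le1$ and $\mathbb E[y_j^2]\le1$. The *normalized spectral norm* is

$$\|A\|_{op}:=\max_{(x,y)\text{ unit}}\langle A,xy^T\rangle=\frac1N\,\|P^{-1}A_\Omega Q^{-1}\|_2 .$$

For frequency weights, this is the spectral norm of the matrix with entries $A_{ij}/\sqrt{d_id'_j}$ on $\Omega$ and zeros elsewhere. The unit ball of $\|\cdot\|_{pq}$ is the convex hull of the matrices $xy^T$ over unit pairs. Hence $\langle A,W\rangle\le\|A\|_{op}\|W\|_{pq}$.

**Definition 1.** *The duality gap of a feasible matrix $Z$ is*

$$g_t(Z):=\max_{\|W\|_{pq}\le t}\langle Y-Z,W-Z\rangle=t\,\|Y-Z\|_{op}-\langle Y-Z,Z\rangle .$$

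*A feasible $Z$ with $g_t(Z)\le\varepsilon$ is an $\varepsilon$-approximation at $t$.*

This is the gap of [Giesen et al., 2012a], whose parameter is $2t$ in our notation. By convexity, it bounds the excess of $f(Z)$ over the optimal value.

**Definition 2.** *The rank complexity $r(\sigma,t,\varepsilon)$ is the least $k$ such that every instance of Problem (1) with frequency weights and data bound $\sigma$ has an $\varepsilon$-approximation at $t$ of rank at most $k$.*

We will use the following form of the Cauchy–Schwarz inequality.

**Lemma 3.** *For every matrix $A$ and every unit pair $(x,y)$,*

$$\langle A,xy^T\rangle^2\le\mathbb E\big[x_i^2\,\mathbb E_{\cdot j}[A^2]\big].$$

*The same holds with rows and columns exchanged. In particular, $\|Y\|_{op}\le\sigma$.*

*Proof.* We have $\langle A,xy^T\rangle=\sum_j\frac{d'_j}N\,y_j\,\mathbb E_{\cdot j}[A_{ij}x_i]$. Apply Cauchy–Schwarz over $j$, using $\mathbb E[y_j^2]\le1$, and then within each column. This bounds the square by $\sum_j\frac{d'_j}N\,\mathbb E_{\cdot j}[A^2]\,\mathbb E_{\cdot j}[x_i^2]$, which is the right-hand side. □

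## 3 Approximations of Low Rank

### 3.1 Residuals at Local Minima

Hazan's algorithm appends a pair $(x,y)$ to the factors as a new column. We instead add it along a unit vector $h\in\mathbb R^k$ of the existing factor space. With $Z=UV^T$ and

$$w_{ij}:=x_iv_j+y_ju_i\in\mathbb R^k,\qquad e:=\sum_ip_ix_iu_i+\sum_jq_jy_jv_j\in\mathbb R^k,$$

a unit pair $(x,y)$ gives

$$\begin{aligned}(u_i+\eta x_ih)\cdot(v_j+\eta y_jh)&=Z_{ij}+\eta\,h\cdot w_{ij}+\eta^2x_iy_j,\\ \tau(U+\eta xh^T,V+\eta yh^T)&=\tau(U,V)+\eta\,h\cdot e+\eta^2 .\end{aligned}\tag{3}$$

The price of not adding a column is the cross term $h\cdot w_{ij}$. The next lemma bounds this price.

**Lemma 4.** *Let $\rho>0$, let $(U,V)$ be a stationary point of $\Phi_\rho$, and put $Z=UV^T$, $R=Y-Z$ and $\tau=\tau(U,V)$. Then*

$$\langle R,Z\rangle=\rho\tau,\qquad\|Z\|_\Omega^2\le(\sigma-\rho)\tau.\tag{4}$$

*Suppose also that for every unit pair $(x,y)$ there is an $\ell$-dimensional subspace of vectors $h$ for which the second derivative of $\Phi_\rho$ in direction $(xh^T,yh^T)$ is nonnegative. Then, for every unit pair, the numbers $a=\langle Y,xy^T\rangle$ and $z=\langle Z,xy^T\rangle$ satisfy*

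$$\ell\,(a-z-\rho)\le\frac{\sigma^2-(a-2z)^2}{4\rho}+z.\tag{5}$$

*Consequently,*

$$\Big\|Y-\frac{\ell+3}{\ell+1}Z\Big\|_{op}\le\rho+\frac{\sigma^2}{4\rho(\ell+1)}.\tag{6}$$

*Proof.* Stationarity under scaling of the single row $v_j$ gives

$$\rho\,q_j|v_j|^2=\frac{d'_j}N\,\mathbb E_{\cdot j}[RZ],\tag{7}$$

and likewise for each $u_i$. Summing these identities gives $\langle R,Z\rangle=\rho\tau$. Since $\langle Y,Z\rangle\le\sigma\tau$ by Lemma 3, the second part of (4) follows.

Entrywise, $4RZ=Y^2-(Y-2Z)^2$. So (7) and (2) give

$$4\rho\,|v_j|^2\le\sigma^2-\mathbb E_{\cdot j}[(Y-2Z)^2].$$

Multiply by $x_i^2$, average over $\Omega$, and apply Lemma 3 to $A=Y-2Z$:

$$4\rho\,\mathbb E[x_i^2|v_j|^2]\le\sigma^2-(a-2z)^2 .$$

The same bound holds for $4\rho\,\mathbb E[y_j^2|u_i|^2]$. As $|w_{ij}|^2=x_i^2|v_j|^2+y_j^2|u_i|^2+2x_iy_jZ_{ij}$, we obtain

$$\tfrac12\,\mathbb E|w_{ij}|^2\le\frac{\sigma^2-(a-2z)^2}{4\rho}+z.\tag{8}$$

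By (3), the coefficient of $\eta^2$ in $\Phi_\rho(U+\eta xh^T,V+\eta yh^T)$ is

$$\tfrac12\,\mathbb E(h\cdot w_{ij})^2-(a-z)+\rho .$$

It is nonnegative for each $h$ in an orthonormal basis of the given subspace. Summing over this basis gives $\ell(a-z-\rho)\le\frac12\mathbb E|w_{ij}|^2$. Together with (8), this proves (5).

Finally, insert $(a-2z)^2\ge4\rho(a-2z)-4\rho^2$ into (5) and rearrange:

$$(\ell+1)a-(\ell+3)z\le(\ell+1)\rho+\frac{\sigma^2}{4\rho}.$$

Maximizing over unit pairs proves (6). □

For a given $k\ge1$, define

$$c:=\frac{k+3}{k+1},\qquad\lambda_k:=\frac{\sigma}{2\sqrt{k+1}} .$$

**Theorem 5.** *Let $(U,V)$ be any local minimum of $\Phi_{\lambda_k}$ over factors with $k$ columns. Then*

$$\|Y-c\,UV^T\|_{op}\le\frac{\sigma}{\sqrt{k+1}} .$$

*In particular, every instance has a matrix of rank at most $k$ with such a residual. For every $k$ there is an instance on which no matrix of rank at most $k$ does better.*

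*Proof.* Apply (6) with $\ell=k$ and $\rho=\lambda_k$. A minimum exists because $\Phi_{\lambda_k}$ is coercive.

For sharpness, let $B_s$ be a fully observed $s\times s$ block whose values are $\sigma\sqrt s$ times an orthogonal matrix. All its rows and columns have mean square $\sigma^2$, and $\|A\|_{op}=\|A\|_2/s$ on this pattern. If $s=k+1$, a matrix $Z$ of rank at most $k$ has a kernel vector. Hence $\|Y-Z\|_2\ge\sigma\sqrt s$. □

### 3.2 The Rank Complexity

To bound the duality gap, we must also respect the norm constraint and control the inner product of the residual with the solution.

**Lemma 6.** *Let $k\ge15$ and $t>0$. Let $(U,V)$ be any local minimum of $\Phi_{\lambda_k}$ over factors with $k$ columns and $\tau(U,V)\le t/c$. Then $c\,UV^T$ is feasible for Problem (1), and*

$$g_t(c\,UV^T)\le\frac{\sigma t}{\sqrt{k+1}} .$$

*Proof.* Write $Z=UV^T$, $\tau=\tau(U,V)$ and $\nu=\sqrt{k+1}\ge4$. Feasibility follows from $\|cZ\|_{pq}\le c\tau\le t$.

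The gradient of $\tau$ is nonzero wherever the constraint is active. So $(U,V)$ is a stationary point of $\Phi_\rho$ for some $\rho\ge\lambda_k$, with $\rho=\lambda_k$ if the constraint is inactive. By (4),

$$\langle Y-cZ,cZ\rangle=c\big(\rho\tau-(c-1)\|Z\|_\Omega^2\big)\ge c\tau\big(\rho-(c-1)(\sigma-\rho)\big).\tag{9}$$

*Inactive constraint.* We have $(c-1)\sigma=2\sigma/\nu^2\le\sigma/(2\nu)=\rho$, so (9) is nonnegative. The claim follows from Theorem 5.

*Active constraint.* Now $c\tau=t$, and the Hessian of $\Phi_\rho$ is positive semidefinite on the tangent space of the constraint. By (3), the direction $(xh^T,yh^T)$ is tangent whenever $h\cdot e=0$. Thus (6) holds with $\ell=k-1$:

$$\Big\|Y-\frac{k+2}kZ\Big\|_{op}\le\rho+\frac{\sigma^2}{4\rho k}.$$

Put $\theta=ck/(k+2)$, which lies in $(0,1)$. Then $Y-cZ=\theta\big(Y-\frac{k+2}kZ\big)+(1-\theta)Y$. Using $\|Y\|_{op}\le\sigma$ and (9),

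$$\begin{aligned}\frac{g_t(cZ)}t&\le\theta\Big(\rho+\frac{\sigma^2}{4\rho k}\Big)+(1-\theta)\sigma-\rho+(c-1)(\sigma-\rho)\\&=\frac c{k+2}\Big(\frac{\sigma^2}{4\rho}+2(\sigma-\rho)\Big).\end{aligned}$$

This expression decreases in $\rho$. At $\rho=\sigma/(2\nu)$ it equals

$$\frac\sigma\nu\cdot\frac{k+3}{k+2}\cdot\Big(\frac12+\frac2\nu-\frac1{\nu^2}\Big).$$

The last two factors decrease in $k$, and at $k=15$ their product is $\frac{18}{17}\cdot\frac{15}{16}<1$. □

We can now prove the main theorem.

**Theorem 7.** *For all $\sigma,t>0$ and $0<\varepsilon\le\sigma t/4$,*

$$r(\sigma,t,\varepsilon)=\left\lceil\frac{\sigma^2t^2}{\varepsilon^2}\right\rceil-1 .$$

*Proof.* Let $k$ be the right-hand side. Then $k\ge15$ and $\sigma t/\sqrt{k+1}\le\varepsilon$. The constrained minimum in Lemma 6 exists by compactness, which gives the upper bound.

For the lower bound, let $k+1<\sigma^2t^2/\varepsilon^2$ and $s=k+1$. Take the block-diagonal pattern with blocks $B_s$ and $B_M$, so that $N=s^2+M^2$. Let $Z$ be feasible and of rank at most $k$. The first block alone gives $\|Y-Z\|_{op}\ge\sigma/\sqrt{k+1}$.

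The restriction $Z'$ of $Z$ to a block of order $s'$ satisfies $\|Z'\|_*\le\sqrt k\,\|Z'\|_F$. This block therefore contributes at most

$$\sigma\sqrt{s'k}\,\|Z'\|_F-\|Z'\|_F^2\le\sigma^2s'k/4$$

to $N\langle Y-Z,Z\rangle$. Hence

$$g_t(Z)\ge\frac{\sigma t}{\sqrt{k+1}}-\frac{\sigma^2k(s+M)}{4(s^2+M^2)} ,$$

which exceeds $\varepsilon$ when $M$ is large. □

**Optimality.** The lower-bound instance has $f(0)=\sigma^2/2$, so it also applies when accuracy is measured relative to $f(0)$. When $s$ and $M$ are powers of two, Hadamard matrices make all its observed entries $\pm\sigma$. The order $1/\varepsilon^2$ remains necessary if no certificate is required.

**Proposition 8.** *If $0<t\le\sigma\sqrt{2k}$, there is an instance with optimal value zero on which every matrix of rank at most $k$ has $f(Z)\ge\sigma t/(12\sqrt k)$.*

*Proof.* Let $s=2k$ and $N=\lceil\sigma s^{5/2}/t\rceil\ge s^2$. Extend $B_s$ by $N-s^2$ observed diagonal entries of value zero, and set $Y=0$ outside the block. Then $\|Y\|_{pq}=\sigma s^{5/2}/N\le t$, so the optimal value is zero. By the Eckart–Young theorem and $N\le2\sigma s^{5/2}/t$, a matrix of rank at most $k$ has

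$$f(Z)\ge\frac{(s-k)\,\sigma^2s}{2N}\ge\frac{\sigma t}{8\sqrt{2k}}\ge\frac{\sigma t}{12\sqrt k}.\qquad\square$$

### 3.3 An Algorithm of Fixed Rank

The perturbation (3) can also be taken with a finite step size. This gives Algorithm 1. Like Hazan's algorithm, it computes one top singular vector pair in each round. It never adds a column.

**Algorithm 1** Fixed-Rank Approximation

> **Input:** $Y,\Omega,p,q,\sigma,t,\varepsilon$
> **Output:** an $\varepsilon$-approximation $UV^T$ at $t$
>
> Set $k:=1+\lceil8\sigma^2t^2/\varepsilon^2\rceil$ and $\lambda:=\varepsilon/(4t)$. Let $U,V$ be zero matrices with $k$ columns.
>
> **for** $l=0,1,2,\dots$
> 1. Multiply each $u_i$, and afterwards each $v_j$, by the scalar in $[0,1]$ that minimizes $\Phi_\lambda$.
> 2. For $R=Y-UV^T$, find a unit pair with $\langle R,xy^T\rangle=\|R\|_{op}$. If $g_t(UV^T)\le\varepsilon$, **stop**.
> 3. Set $\alpha:=4/(l+4)$. Set $r:=t$ if $\|R\|_{op}>\lambda$, and $r:=0$ otherwise.
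> 4. Among $k-1$ orthonormal vectors orthogonal to $e$, choose the $h$ that minimizes $\mathbb E(h\cdot w_{ij})^2$.
> 5. Update $(U,V):=\sqrt{1-\alpha}\,(U,V)\pm\sqrt{\alpha r}\,(xh^T,yh^T)$, with the sign that gives the smaller $\Phi_\lambda$.

Apart from the singular vector computation, a round takes $O(Nk)$ arithmetic operations. For step 4, apply a Householder reflection to the rows of both factors so that $e$ becomes parallel to the first coordinate vector, and then compare the other $k-1$ coordinates.

**Theorem 9.** *Algorithm 1 returns an $\varepsilon$-approximation of rank at most $1+\lceil8\sigma^2t^2/\varepsilon^2\rceil$ after at most $\max\{128\kappa t^2,\,8\sigma^2\}/\varepsilon$ updates.*

*Proof.* Step 1 increases neither $\Phi_\lambda$ nor $\tau$. If it leaves a row $u_i$ nonzero, then the derivative of $\Phi_\lambda$ with respect to the scale of that row is at most zero. At that moment $\lambda|u_i|^2\le\mathbb E_{i\cdot}[RZ]\le\sigma^2/4$. The same holds for $v_j$. So after step 1 all rows have squared length at most $b:=\sigma^2/(4\lambda)$. It follows that $\mathbb E|w_{ij}|^2\le4b$, and

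$$\frac t2\,\mathbb E(h\cdot w_{ij})^2\le\frac{2tb}{k-1}\le\frac\varepsilon4.\tag{10}$$

Since $h\cdot e=0$, step 5 replaces $\tau$ by $(1-\alpha)\tau+\alpha r$. Hence $\tau\le t$ always holds. The entries of $Z=UV^T$ change by

$$\alpha\,(rx_iy_j-Z_{ij})\pm\sqrt{\alpha(1-\alpha)r}\;h\cdot w_{ij}.$$

Every matrix $W$ satisfies $\|W\|_\Omega^2\le\kappa\|PWQ\|_F^2\le\kappa\|W\|_{pq}^2$. Thus $\|rxy^T-Z\|_\Omega^2\le4\kappa t^2$. Put

$$G:=t\max\{\|R\|_{op}-\lambda,0\}-\langle R,Z\rangle+\lambda\tau .$$

Averaging over the two signs and using (10), step 5 changes $\Phi_\lambda$ by at most

$$-\alpha\,(G-\varepsilon/4)+2\kappa t^2\alpha^2.\tag{11}$$

Let $F^*$ be the minimum of $f(W)+\lambda\|W\|_{pq}$ over $\|W\|_{pq}\le t$. The convexity inequality $f(W)\ge f(Z)-\langle R,W-Z\rangle$ gives $0\le\Phi_\lambda-F^*\le G$. Moreover $g_t(Z)\le G+\lambda t$, so $G>3\varepsilon/4$ in every round that does not stop.

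Let $D_l$ be the value of $\Phi_\lambda-F^*+\varepsilon/4$ after step 1 of round $l$. If this round does not stop, then $G-\varepsilon/4\ge G/2+\varepsilon/8\ge D_l/2$. So (11) gives

$$D_{l+1}\le\Big(1-\frac2{l+4}\Big)D_l+\frac{32\kappa t^2}{(l+4)^2}.$$

We have $D_0\le\sigma^2/2+\varepsilon/4$. By induction, $D_l\le A/(l+4)$ with $A=\max\{32\kappa t^2,\,2\sigma^2+\varepsilon\}$. Since $D_l\ge\varepsilon/4$, round $l$ is reached only if $l+4\le4A/\varepsilon$. □

## 4 Applications

### 4.1 Regularization Paths

[Giesen et al., 2012a] keep a semidefinite matrix of unit trace fixed on each parameter interval. In Problem (1), this means that $Z$ is scaled in proportion to $t$. The gap is stable under this scaling, with a constant that does not involve $\kappa$.

**Lemma 10.** *If $Z$ is feasible at $t$ and $0\le\theta\le1$, then $g_{\theta t}(\theta Z)\le g_t(Z)+\sigma(t-\theta t)$.*

*Proof.* Writing $Y-\theta Z=\theta(Y-Z)+(1-\theta)Y$ gives

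$$g_{\theta t}(\theta Z)\le\theta^2g_t(Z)+\theta(1-\theta)\big(\sigma t-\langle Y,Z\rangle\big).$$

Also $-\langle Y,Z\rangle\le-\langle Y-Z,Z\rangle\le g_t(Z)$. So the right-hand side is at most $\theta g_t(Z)+\theta(1-\theta)\sigma t$. □

**Theorem 11.** *Let $\gamma>1$. Every instance has an $\varepsilon$-approximate path on $[0,T]$ with at most*

$$\left\lceil\frac\gamma{\gamma-1}\cdot\frac{\sigma T}\varepsilon\right\rceil\ \text{ intervals and rank at most }\ \max\Big\{15,\Big\lceil\frac{\gamma^2\sigma^2T^2}{\varepsilon^2}\Big\rceil-1\Big\}.$$

*Proof.* Divide $[0,T]$ into the stated number of equal intervals. At each right endpoint, take an $\varepsilon/\gamma$-approximation from Lemma 6. By Lemma 10, its rescalings are $\varepsilon$-approximations throughout the interval. □

Algorithm 1 computes such a path with a constant factor more columns. By Theorem 7, the rank bound tends to the optimal one as $\gamma\to1$, up to rounding, whenever $\varepsilon\le\sigma T/4$.

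The order $\sigma T/\varepsilon$ of the number of intervals is also necessary. Take a single entry $Y=\sigma$, with $\varepsilon\le\sigma^2$ and $T\ge8\sigma$. For $t\in[T/2,T]$, the solution $Z=t\xi$ has gap at least $t\sigma>\varepsilon$ unless $0<\xi<1/2$. In that range its gap is at least $t|\sigma-t\xi|/2$, so it must satisfy $|\sigma/t-\xi|\le2\varepsilon/t^2$. If one $\xi$ serves $t_1<t_2$ in $[T/2,T]$, then

$$t_2-t_1\le\frac{2\varepsilon}\sigma\Big(\frac{t_2}{t_1}+\frac{t_1}{t_2}\Big)\le\frac{5\varepsilon}\sigma .$$

Hence at least $\sigma T/(10\varepsilon)$ intervals are needed.

### 4.2 Local Minima of Matrix Factorization

With frequency weights, $2N\Phi_\lambda$ is the objective of alternating least squares with weighted-$\lambda$-regularization [Zhou et al., 2008]. Its convex counterpart is $F_\lambda(W)=f(W)+\lambda\|W\|_{pq}$. All local minima of $\Phi_\lambda$ are nearly optimal for $F_\lambda$, without any rescaling.

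**Theorem 12.** *Let $\lambda>0$ and $b=\sigma^2/(4\lambda)$.*

*(a) Every stationary point of $\Phi_\lambda$ with $k$ columns and positive semidefinite Hessian satisfies*

$$F_\lambda(UV^T)\le\Phi_\lambda(U,V)\le\min F_\lambda+\frac{b^2+\sigma^2}k .$$

*(b) Suppose that $\lambda\le\sigma/3$, that $\lambda^2/\sigma^2$ is rational, and that $k\ge\sigma^2/\lambda^2$. Then there is an instance on which every matrix of rank at most $k$ has $F_\lambda(Z)\ge\min F_\lambda+b^2/(16k)$.*

In the range of (b) we have $\sigma\le4b/3$, so the two bounds agree up to a constant factor.

*Proof.* (a) Let $Z=UV^T$ and $R=Y-Z$. Dropping the square in (5) gives $\|R-Z/k\|_{op}\le\lambda+b/k$.

Let $W$ minimize $F_\lambda$. Stationarity under scaling gives $\lambda\|W\|_{pq}=\langle Y-W,W\rangle$. This quantity lies in $[0,\sigma^2/4]$, so $\|W\|_{pq}\le b$ and $\|W\|_\Omega\le\sigma$. Likewise $\langle R,Z\rangle=\lambda\tau\ge0$ gives $\|Z\|_\Omega\le\sigma$. By convexity of $f$,

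$$\begin{aligned}F_\lambda(W)&\ge\Phi_\lambda(U,V)-\langle R,W\rangle+\lambda\|W\|_{pq}\\&\ge\Phi_\lambda(U,V)-\frac{b\|W\|_{pq}+\langle Z,W\rangle}k\ \ge\ \Phi_\lambda(U,V)-\frac{b^2+\sigma^2}k.\end{aligned}$$

(b) Put $\omega=4\lambda^2/\sigma^2$. Then $\omega\le1/2$, $\lambda=\omega b$ and $k\omega\ge4$. Choose integers $H\ge4k$ and $M$ with $M/d=\omega$, where $d=M+H-1$.

Index both rows and columns by the cells of a grid with $H$ horizontal lines of $M$ cells each. Observe a pair of cells if they share a horizontal or a vertical line. Every row and column then has $d$ observations, and $N=HMd$. Let $Y=2b$ on pairs that share a horizontal line, and $Y=0$ on all other pairs. Each row and column has mean square $4b^2\omega=\sigma^2$.

The matrix $W=Y/2$ has $\|W\|_{pq}=b$. Let $\zeta$ be the mean of $Z$ over the pairs that share a horizontal line. Then

$$\Delta:=F_\lambda(Z)-F_\lambda(W)=\tfrac12\|Z-W\|_\Omega^2+\lambda\big(\|Z\|_{pq}-\zeta\big).$$

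Take factors of $Z$ with $\tau(U,V)=\|Z\|_{pq}$. Split them into their means $\bar U,\bar V$ along horizontal lines and the remainders $U',V'$. Then $\tau(U,V)=\tau(\bar U,\bar V)+\tau(U',V')$ and $\zeta\le\tau(\bar U,\bar V)$. Hence $0\le\tau(U',V')\le\|Z\|_{pq}-\zeta$, and both terms of $\Delta$ are nonnegative.

The mean $\delta$ of the diagonal entries of $Z$ equals $\zeta$ plus the mean of $u'_i\cdot v'_i$. So $\delta\ge\zeta-\tau(U',V')\ge\zeta-\Delta/\lambda$. By Jensen's inequality, $\omega(\zeta-b)^2\le2\Delta$. If $\Delta<b^2/(16k)$, these bounds give

$$\delta\ge b-\frac b{\sqrt{32}}-\frac b{64}>\frac{3b}4 .$$

Each vertical line determines a fully observed $H\times H$ submatrix $Z'$ of $Z$, on which $W=bI$. If $Z$ has rank at most $k$, then $(\operatorname{Tr}Z')^2\le k\|Z'\|_F^2$, and therefore $\|Z'-bI\|_F^2\ge(\operatorname{Tr}Z'-kb)^2/k$. These $M$ submatrices are disjoint and have mean trace $H\delta$. Since $H/d\ge1/2$,

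$$\Delta\ge\frac{M(H\delta-kb)^2}{2Nk}=\frac H{2dk}\Big(\delta-\frac{kb}H\Big)^2\ge\frac{b^2}{16k}.$$

This is a contradiction. So $\Delta\ge b^2/(16k)$, and the claim follows from $\min F_\lambda\le F_\lambda(W)$. □

### 4.3 Other Weights and Losses

For arbitrary positive weights, put

$$\beta^2=\max_i\frac{d_i}{Np_i}\cdot\max_j\frac{d'_j}{Nq_j}.$$

Multiplying $p$ and $q$ by these two maxima enforces (2) and multiplies the norm by $\beta$. Our rank bounds therefore hold with $\beta t$ in place of $t$. The smoothed weights of [Foygel et al., 2011], taken as the average of frequency and uniform weights, have $\beta\le2$.

For the uniform weights $p_i=q_j=1/n$, no size-independent rank bound exists. Extend $B_{k+1}$ by observed diagonal zeros to an $n\times n$ instance. A feasible matrix of rank at most $k$ has $\|Y-Z\|_{op}\ge\frac nN\sigma\sqrt{k+1}$ and $\langle Y-Z,Z\rangle\le\|Y\|_\Omega^2/4$. As $n\to\infty$, its gap is therefore at least $\sigma t\sqrt{k+1}-o(1)$.

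Theorem 9 also holds for $f(Z)=\mathbb E[L_{ij}(Z_{ij})]$, where each $L_{ij}\ge0$ is convex with a 1-Lipschitz derivative. This includes the logistic, Huber and smoothed hinge losses. Put $R_{ij}=-L'_{ij}(Z_{ij})$, also in the definition of the gap. Choose $\sigma$ so that $L_{ij}(0)$ has mean at most $\sigma^2/4$ in every row and column. Convexity gives $R_{ij}Z_{ij}\le L_{ij}(0)$, which is the bound used for step 1. The rest of the proof uses only convexity, $0\le f$, $f(0)\le\sigma^2/2$, and $f(Z+W)\le f(Z)-\langle R,W\rangle+\frac12\|W\|_\Omega^2$.

### 4.4 Weak Regularity inside an Arbitrary Graph

View $\Omega$ as a bipartite graph, and let $Y$ be the indicator of a subgraph. Write $\operatorname{vol}(S)$ for the sum of the $\Omega$-degrees in a vertex set $S$. Testing Theorem 5 on indicator vectors gives a matrix $Z$ of rank at most $k$ with

$$\Big|\sum_{(i,j)\in\Omega\cap(S\times S')}(Y_{ij}-Z_{ij})\Big|\le\sqrt{\frac{\operatorname{vol}(S)\operatorname{vol}(S')}{k+1}}$$

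for all row sets $S$ and column sets $S'$. The greedy argument of [Frieze and Kannan, 1999] gives error $O(N/\sqrt k)$ with a sum of $k$ cut matrices. Our factors are real-valued, but the error scales with the sets being tested, so the bound is informative for arbitrarily small clusters.

## 5 Conclusions

Along the weighted nuclear norm regularization path, the worst-case rank of a certified solution depends only on $\sigma t/\varepsilon$. We determined it exactly whenever this ratio is at least 4. Every local minimum in Lemma 6 attains the bound, and Algorithm 1 attains it up to a factor of about 8.

We leave open whether the formula of Theorem 7 extends to ratios below 4. Also, the number of rounds of Algorithm 1 still depends on $\kappa$. It would be interesting to know whether certified solutions of size-independent rank can be found in time nearly linear in $N$.
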